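# Minimax Switchback Experiments and the Price of an Unknown Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switchback experiments compare two actions on one dynamical system by alternating them over $T$ periods. In nonstationary Markov decision processes with a known mixing time $\tau$, existing designs reach mean squared error of order $\log T/T$. We determine whether the logarithm is necessary, and what is lost when $\tau$ is unknown. Over all estimators and all designs, including designs that react to outcomes, the minimax error is of order $(\tau/T)\log(eT/\tau)$. When $\tau$ is unknown, no experiment attains this rate for every $\tau$. For designs randomized in advance, we identify all attainable trade-offs up to universal constants, and give a one-parameter family of experiments that matches any competitor at all mixing times simultaneously. Knowing only that $\tau\le\bar\tau\le\sqrt T$ costs these designs a factor of order $\sqrt{\bar\tau\log(e\bar\tau)}$. Reacting to outcomes cannot reduce the factor below order $\sqrt{\bar\tau}$.

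## 1. Introduction

Online platforms often evaluate a pricing, matching or recommendation rule by turning it on and off for an entire market. Today's action changes tomorrow's state, so an outcome reflects a given rule only after that rule has run for some time. Demand also drifts, so the two rules must be compared at nearby times. The first concern calls for long runs of one action, and the second for frequent switches.

Hu and Wager (2022) formalize this as policy evaluation in a nonstationary Markov decision process with a hidden state and geometric mixing. By allowing a burn-in after each switch, they obtain mean squared error of order $\log T/T$. To our knowledge, two questions have remained open. Can a better design or estimator remove the logarithm? And can one dispense with knowledge of the mixing time, which sets the burn-in length but is rarely available before the experiment?

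Both answers follow from one trade-off. Suppose we want error $R$ when the mixing time is $\tau$. Then we need about $1/R$ runs of length $L\approx\tau\log(1/R)$. During each run the other action goes unobserved, and the missing outcomes contribute variance about $(L/T)^2$ per run. This cost is paid even if the system turns out to have no carryover. The error $r$ in that case should therefore satisfy $rR\gtrsim(L/T)^2$.

We make three contributions. First, we prove this trade-off for every design and estimator, which shows that the logarithm is necessary. Second, we construct a design that contains runs of many lengths and pays only the largest of their variance costs, rather than the sum. Third, we show that these designs trace the entire risk frontier of experiments randomized in advance. The cost of an unknown mixing time is polynomial in the range of uncertainty.

Section 3 characterizes the frontier, and Section 4 presents the design and estimator. Proofs are in the Supplementary Materials.

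## 2. Related work

We use the mixing model of Hu and Wager (2022), with bounded outcomes. The upper bound of order $\log T/T$ for a fixed, known mixing time is theirs. Jia et al. (2023) allow spatial interference as well, and obtain bounds that are tight in $T$ up to logarithmic factors. Bojinov et al. (2023) optimize a class of switchback designs for the Horvitz–Thompson estimator when carryover has finite order. Kandiros et al. (2026) and Karwa and Airoldi (2026) study minimax design and estimation for a given interference network. In our model carryover decays without a cutoff, and its time scale may be unknown.

Other work exploits or fixes more of the experiment. Glynn et al. (2020) find efficient adaptive designs for time-homogeneous chains with observed states. Farias et al. (2022) correct for Markovian interference under independent randomization. We allow arbitrary nonstationarity and optimize over the design.

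Several of our tools are classical. We select among run lengths by a version of the method of Lepski (1990). The extra logarithm for adaptation is of the kind identified by Brown and Low (1996). Our lower bound uses the smooth prior familiar from the van Trees inequality (Gill and Levit 1995). Hiding an effect behind an action-independent random baseline appears in Dekel et al. (2014), and running long simulations with small probability appears in Rhee and Glynn (2015). Passing a lost unit's weight to a partner is related to pivotal sampling (Deville and Tillé 1998).

## 3. The Risk Frontier

### 3.1. Problem Setup

An *environment* has a finite state space of arbitrary size and an initial state law. In period $t=1,\dots,T$, the experimenter chooses $A_t\in\{0,1\}$. An outcome $Y_t\in[-1,1]$ and the next state $S_{t+1}$ are drawn from a law that depends only on $(t,S_t,A_t)$. The experimenter sees outcomes but not states. Write $P_t^a$ for the state transition kernel.

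**Assumption 1 (Geometric mixing).** For all $t,a,s,s'$,
$$\mathrm{TV}\big(P_t^a(s,\cdot),P_t^a(s',\cdot)\big)\le e^{-1/\tau}.$$

Let $\mathcal M(\tau)$ contain the environments satisfying Assumption 1. We consider $\tau\in\{0\}\cup[1,\infty)$, with $e^{-1/0}=0$. The classes increase with $\tau$, and $\mathcal M(0)$ has no carryover.

Let $\mu_t^a$ be the mean of $Y_t$ when action $a$ is used in every period. The target is the global average treatment effect
$$\theta=\frac1T\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\mu_t^1-\mu_t^0 .$$

A *design* chooses $A_t$ from private randomness and past observations. It is *pre-randomized* if it uses only the private randomness. An *experiment* is a design together with an estimator $\hat\theta$, which may use the data and the private randomness. Its *risk profile* is
$$\mathrm{Risk}(\tau)=\sup_{\mathcal M(\tau)}\mathbb E(\hat\theta-\theta)^2 .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and logarithms are natural.

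### 3.2. Characterizing Which Risk Profiles Are Attainable

For $0<r\le R\le1$, define
$$H_r(R)=\frac{T}{\log(e/R)}\sqrt{\frac{rR}{\log(eR/r)}},\qquad H_r^+(R)=\frac{T\sqrt{rR}}{\log(e/R)} .$$
Both are continuous and increasing in $R$. Roughly, $H_r(R)$ is the largest mixing time at which error $R$ is compatible with error $r$ under no carryover.

**Theorem 1 (Attainable risks).** *For each $r\in[1/T,1]$, the pre-randomized experiment $\mathcal E_r$ of Section 4 satisfies $\mathrm{Risk}(\tau)\lesssim R$ for all $R\in[r,1]$ and all $\tau\le H_r(R)$.*

**Theorem 2 (Unattainable risks).** *Every experiment has $\mathrm{Risk}(0)\ge1/T$. There are also universal constants $C_0>1$ and $c_0>0$ with the following property. Suppose $\mathrm{Risk}(0)\le r$, $C_0r\le R\le1$ and $\tau\ge1$. Then $\mathrm{Risk}(\tau)\ge c_0R$ in either of these cases:*

1. *The design is pre-randomized and $\tau\ge H_r(R)$.*
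2. *The design is arbitrary and $\tau\ge H_r^+(R)$.*

*The bounds hold even for environments with three states, and even if the states are observed.*

We draw three consequences. Let $\mathrm{Risk}^*(\tau)$ be the infimum of $\mathrm{Risk}(\tau)$ over all experiments.

**Corollary 1 (Known mixing time).** *For $1\le\tau\le T$,*
$$\mathrm{Risk}^*(\tau)\asymp\frac{\tau}{T}\log\frac{eT}{\tau}.$$

**Corollary 2 (One parameter suffices).** *For every pre-randomized experiment $\mathcal E$ there is an $r$ such that $\mathrm{Risk}_{\mathcal E_r}(\tau)\lesssim\mathrm{Risk}_{\mathcal E}(\tau)$ for all $\tau$.*

**Corollary 3 (Unknown mixing time).** *For $1\le\bar\tau\le\sqrt T$,*
$$\inf_{\text{pre-randomized }\mathcal E}\ \sup_{1\le\tau\le\bar\tau}\frac{\mathrm{Risk}_{\mathcal E}(\tau)}{\mathrm{Risk}^*(\tau)}\asymp\sqrt{\bar\tau\log(e\bar\tau)} .$$
*Over all experiments, the infimum is $\gtrsim\sqrt{\bar\tau}$.*

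## 4. Estimation: Layered Switchbacks

### 4.1. Design and Estimator

Fix $r\in[1/T,1]$, and let $K$ be the largest integer with $4^Kr\le1$. For *levels* $k=0,\dots,K$, set
$$R_k=4^kr,\qquad L_k=\Big\lceil\frac{rT\,2^k}{\sqrt{k+1}}\Big\rceil,\qquad q_k=\frac{\sqrt{k+1}}{2^{k+1}} .$$
Level $k$ aims at error $R_k$ using burn-in length $L_k$.

**Layers.** Each level has three *layers*. A layer of level $k$ partitions the integers into *cells* of length $3L_k$, and the three partitions are offset by $0$, $L_k$ and $2L_k$. The middle third of a cell is its *reading window*. Thus every period lies in exactly one reading window of each level.

Each layer groups its cells into adjacent *pairs*. For a pair $c$, let $\psi_c$ equal $1$ on its first cell, $-1$ on its second, and $0$ elsewhere. We keep only pairs that meet $[1,T]$. Order the layers by level, breaking ties in a fixed way, and write $e'\succ e$ if $e'$ is higher than $e$.

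**Algorithm 1 (Layered switchback design).**

1. Independently for each pair $c$, of level $k$, draw $\eta_c\in\{-1,0,1\}$ with $P(\eta_c=1)=P(\eta_c=-1)=q_k$. Also draw an independent fair bit $Z_c$.
2. If $\eta_c\ne0$, *select* the cell on which $\eta_c\psi_c=-1$. This cell requests action $Z_c$ during its first two thirds.
3. In each period, play the action requested by the highest layer that has a request. If there is none, play $0$.

**Weights.** A selected cell may overwrite runs in lower layers. We transfer the weight of that cell to the other cell in its pair. For a layer $e$, define
$$\phi_e=\sum_{c\in e}\eta_c\psi_c,\qquad w_e(t)=\prod_{e'\succ e}\{1+\phi_{e'}(t)\}.$$
These weights have mean one. Each transfer contributes an error that depends only on the *difference* between two neighboring cells. Such differences are nearly orthogonal across levels, which keeps their variances from accumulating.

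**Estimator.** Let $I_c$ be the part of the selected cell's reading window inside $[1,T]$, with $I_c=\emptyset$ if $\eta_c=0$. The level-$k$ estimate is
$$\hat\theta_k=\frac{2}{q_kT}\sum_{e\text{ of level }k}\ \sum_{c\in e}(2Z_c-1)\sum_{t\in I_c}w_e(t)Y_t .$$
Let $s_k=C_1\sqrt{R_k}$, with $C_1$ the constant in Proposition 2 below. Start from $\tilde\theta_0=\hat\theta_0$. For $k=1,\dots,K$, let $\tilde\theta_k$ be the point of $[\hat\theta_k-s_k,\hat\theta_k+s_k]$ nearest to $\tilde\theta_{k-1}$. The experiment $\mathcal E_r$ reports $\tilde\theta_K$ clipped to $[-2,2]$, so its risk never exceeds $16$.

### 4.2. Estimation analysis

Let $W_k(t)$ be the product of $1+\phi_e(t)$ over all layers of level greater than $k$. Level $k$ estimates the reweighted effect
$$M_k=\frac1T\sum_{t=1}^TW_k(t)\Delta_t .$$
We separately control how far this target moves from $\theta$ and how well it is estimated.

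**Proposition 1 (Total cost of reweighting).** *In every environment, $\mathbb E\max_k(M_k-\theta)^2\lesssim r$.*

**Proposition 2 (Error at one level).** *There is a universal $C_1$ such that, on $\mathcal M(\tau)$, every level with $e^{-L_k/\tau}\le R_k$ satisfies*
$$\mathbb E\big(|\hat\theta_k-M_k|-s_k\big)_+^2\lesssim r\,(k+1)^{3/2}2^{-k}.$$

The second bound is summable over $k$. Levels with needlessly long burn-in therefore add only $O(r)$ to the final risk.

**Conclusions and limitations.** We determined the minimax risk of switchback experiments under geometric mixing, and the full risk frontier of pre-randomized experiments. For designs that react to outcomes, the result is sharp when $\tau$ is known. When it is unknown, our bounds leave the factor $\sqrt{\log(eR/r)}$ between $H_r$ and $H_r^+$, and we have not determined whether such designs can gain it. We have not optimized constants.

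---

# Supplementary Materials

- Section EC.1 proves Propositions 1 and 2 and Theorem 1.
- Section EC.2 proves Theorem 2.
- Section EC.3 proves the corollaries.
- Section EC.4 states the standard inequalities that we use.

## EC.1. Proofs for Estimation

**Preliminaries.** Sums over periods are restricted to $[1,T]$. Inner products are in $\ell_2(\mathbb Z)$, with $\Delta_t=0$ outside $[1,T]$. Note that $|\Delta_t|\le2$.

The quantity inside the ceiling defining $L_k$ is at least one, so rounding at most doubles it. Hence $L_k$ is nondecreasing, $L_k\le2T$, and for $k\le l$,
$$q_kL_k\le rT,\qquad \frac{L_k}{q_kT}\le\frac{4R_k}{k+1},\qquad \frac{L_k}{L_l}\le2\cdot2^{-(l-k)/2}.\tag{1}$$
A layer of level $k$ has at most $T/(6L_k)+2\le5T/L_k$ pairs. Also $q_{k+1}/q_k\le2^{-1/2}$, so $\sum_{l\ge k}q_l\lesssim q_k$.

For fixed $t$, the factors $1+\phi_e(t)$ are independent. A factor of level $l$ equals $0$ or $2$ with probability $q_l$ each, and equals $1$ otherwise. Its mean is $1$ and its second moment is $1+2q_l$. For a layer $e$ of level $k$, it follows that
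$$\mathbb E\{w_e(t)-1\}^2\lesssim q_k,\qquad \mathbb E\big[w_e(t)^2\,\mathbb I\{w_e(t)>4\}\big]\lesssim q_k^3.\tag{2}$$
For the second bound, $w_e(t)>4$ requires three factors equal to $2$. Summing over the choice of these factors bounds the expectation by $(12\sum_{l\ge k}q_l)^3\prod_l(1+2q_l)^3$.

**Lemma EC.1 (Near-orthogonality).** *For every $f\in\ell_2(\mathbb Z)$, summing over the pairs of all layers,*
$$\sum_c\frac{\langle f,\psi_c\rangle^2}{\|\psi_c\|^2}\lesssim\|f\|^2 .$$

*Proof.* Let $c,c'$ have levels $k\le l$. The normalized inner product of $\psi_c$ and $\psi_{c'}$ has absolute value at most $\sqrt{L_k/L_l}$. Since $\psi_c$ sums to zero, the inner product vanishes if $\psi_{c'}$ is constant on $c$.

A fixed $c$ meets at most two pairs in each layer of level at least $k$. A fixed $\psi_{c'}$ has three jumps, so it is nonconstant on at most three pairs in any layer. By (1), the Gram matrix of the normalized vectors has bounded absolute row sums. It is symmetric, so its operator norm is bounded, which is the claim. $\square$

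**Lemma EC.2 (Weighted outcomes have a full burn-in).** *Let $c$ be a pair in a layer $e$ of level $k$. If $t\in I_c$ and $w_e(t)\ne0$, then $A_u=Z_c$ for every period $u\in[t-L_k,t]$.*

*Proof.* Layer $e$ requests $Z_c$ throughout this interval. Suppose a higher layer has a request at such a $u$. Then $u$ lies in the first two thirds of a selected cell whose last third has length at least $L_k$. So $t$ lies in that cell too, and $w_e(t)=0$. $\square$

### Proof of Proposition 1

Reveal the layers from highest to lowest. The reweighted effect is then a martingale that starts at $\theta$ and passes through every $M_k$. Its increment at layer $e$ is $T^{-1}\sum_{c\in e}\eta_c\langle w_e\Delta,\psi_c\rangle$. Doob's inequality gives
$$\mathbb E\max_k(M_k-\theta)^2\le\frac8{T^2}\sum_k\sum_{e\text{ of level }k}\ \sum_{c\in e}q_k\,\mathbb E\langle w_e\Delta,\psi_c\rangle^2 .$$
By (2) and Cauchy–Schwarz,
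$$\mathbb E\langle w_e\Delta,\psi_c\rangle^2\lesssim\langle\Delta,\psi_c\rangle^2+q_kL_k^2 .$$
For the first term, use $q_k\le6rT/\|\psi_c\|^2$ and Lemma EC.1. Its total contribution is $\lesssim r\|\Delta\|^2/T\lesssim r$. The second term contributes
$$\lesssim\sum_k\frac{q_k^2L_k}{T}\le r\sum_kq_k\lesssim r.\qquad\square$$

### Proof of Proposition 2

Write $L=L_k$, $q=q_k$ and $b=L/(qT)$. Let $J_e$ be the union of all reading windows of layer $e$.

**Step 1: Center each layer.** Fix a layer $e$ of level $k$, and condition on the draws of all other layers. This fixes $w_e$. For $v$ equal to $w_e$, $w_e\mathbb I\{w_e\le4\}$ or $w_e\mathbb I\{w_e>4\}$, put
$$X_c(v)=\frac2{qT}(2Z_c-1)\sum_{t\in I_c}v(t)Y_t .$$
Let $\mathcal F_c$ additionally record the draws of earlier pairs of $e$, and the states and outcomes in periods before $c$. The draws $(\eta_c,Z_c)$ are independent of $\mathcal F_c$.

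Suppose $t\in I_c$ and $v(t)\ne0$. Then
$$\big|\mathbb E[Y_t\mid\mathcal F_c,\eta_c,Z_c]-\mu_t^{Z_c}\big|\le2e^{-L/\tau}\le2R_k .$$
To see this when $t-L\ge1$, let $g(s)$ be the mean of $Y_t$ given $S_{t-L}=s$ under the constant action $Z_c$. Period $t-L$ lies in $c$, so Lemma EC.2 shows that both means are averages of $g$. Assumption 1 bounds the oscillation of $g$ by $2e^{-L/\tau}$. If $t-L<1$, then $\mathcal F_c$ contains no states or outcomes, and the two means are equal.

Each cell is selected with probability $q$, and $\mathbb E[(2Z_c-1)\mu_t^{Z_c}]=\Delta_t/2$. Therefore
$$\Big|\mathbb E[X_c(v)\mid\mathcal F_c]-\frac1T\sum_{t\in c\cap J_e}v(t)\Delta_t\Big|\le\frac{4R_k}T\sum_{t\in c\cap J_e}v(t).\tag{3}$$

**Step 2: Decompose the error.** The three sets $J_e$ partition the periods. Also $w_e-W_k=\sum_{e'}w_{e'}\phi_{e'}$, where $e'$ ranges over the layers of level $k$ above $e$. Thus (3) expresses $\hat\theta_k-M_k$ as a bias $B$ plus six sums, where
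$$|B|\le\frac{4R_k}T\sum_{e\text{ of level }k}\ \sum_{t\in J_e}w_e(t).$$

Each sum has the form $\sum_{c\in e}d_c(w_e)$ for a layer $e$ of level $k$. Three have increments
$$d_c(v)=X_c(v)-\mathbb E[X_c(v)\mid\mathcal F_c].$$
The other three, one for each $e\succ e''$ within the level, have increments
$$d_c(v)=T^{-1}\eta_c\langle v\Delta\mathbb I_{J_{e''}},\psi_c\rangle .$$
In both cases the $d_c(v)$ are martingale differences, are additive in $v$, and satisfy
$$|d_c(v)|\lesssim\frac1{qT}\sum_{t\in c}v(t),\qquad \mathbb E[d_c(v)^2\mid\mathcal F_c]\lesssim\frac1{qT^2}\Big(\sum_{t\in c}v(t)\Big)^2.\tag{4}$$

**Step 3: Bound the part with small weights.** Let $S=\sum_cd_c(v)$ with $v=w_e\mathbb I\{w_e\le4\}$. By (4), its increments and its total conditional variance are both $\lesssim b$. By (1), $b\le4R_k/(k+1)$. Since $R_k\le1$, Freedman's inequality gives a universal $\kappa>0$ with
$$P\big(|S|\ge u\sqrt{R_k}\big)\le2e^{-\kappa u(k+1)}\qquad\text{for }u\ge1 .$$
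Take $u_0=\max\{1,(\log8)/\kappa\}$ and integrate the tail:
$$\mathbb E\big(|S|-u_0\sqrt{R_k}\big)_+^2\lesssim R_k8^{-k}=r2^{-k}.$$
The corresponding part of the bound on $|B|$ is at most $16R_k\le16\sqrt{R_k}$.

**Step 4: Bound the part with large weights.** Now take $v=w_e\mathbb I\{w_e>4\}$. By (4), Cauchy–Schwarz and (2),
$$\mathbb E\Big(\sum_cd_c(v)\Big)^2\lesssim\frac L{qT^2}\sum_t\mathbb Ev(t)^2\lesssim bq^3\lesssim R_kq^3 .$$
The corresponding part of the bound on $|B|$ also has second moment $\lesssim R_kq^3$. Finally, $R_kq^3\le r(k+1)^{3/2}2^{-k}$. Steps 3 and 4 prove the proposition with $C_1=6u_0+16$. $\square$

### Proof of Theorem 1

Let $j\ge0$ be the smallest integer with $4^jr\ge R$. If $j>K$, then $R>1/4$ and clipping gives the result. Otherwise $R\le R_j\le4R$. For $j\le k\le K$, the inequality $\log(eR_k/r)\ge k+1$ yields
$$L_k\ge T\sqrt{\frac{rR_k}{k+1}}\ge H_r(R_k)\log\frac e{R_k}\ge\tau\log\frac e{R_k}.$$
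So Proposition 2 applies at every such level. Define
$$\Gamma=\max_k|M_k-\theta|+\max_{k\ge j}\big(|\hat\theta_k-M_k|-s_k\big)_+ .$$
The two propositions give $\mathbb E\Gamma^2\lesssim r$.

For $k\ge j$, the interval $[\hat\theta_k-s_k,\hat\theta_k+s_k]$ contains a point within $\Gamma$ of $\theta$. In particular, $|\tilde\theta_j-\theta|\le2s_j+\Gamma$. For $k>j$, the projection $\tilde\theta_k$ lies between $\tilde\theta_{k-1}$ and that point, so
$$|\tilde\theta_k-\theta|\le\max\{|\tilde\theta_{k-1}-\theta|,\Gamma\}.$$
Hence $|\tilde\theta_K-\theta|\le2s_j+\Gamma$. Clipping cannot increase the error, so the risk is $\lesssim R_j+r\lesssim R$. $\square$

## EC.2. Proof of Theorem 2

For the first claim, use a single state and draw the $2T$ outcomes $y_t(a)$ as independent fair signs. Any design leaves $T$ of them unobserved. The posterior variance of $\theta$ is $1/T$, so $\mathrm{Risk}(0)\ge1/T$. Under the remaining hypotheses we therefore have $T\ge1/r\ge C_0$.

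**Overview.** We construct one prior on $\mathcal M(0)$ and one on $\mathcal M(\tau)$. Under the first, each long treated run hides a control outcome, so small risk limits the number of such runs. These runs are also the only source of information for distinguishing the priors.

**Step 1: Choose parameters.** Set $\Lambda=\log(eR/r)$ in case 1 and $\Lambda=1$ in case 2. In both cases,
$$\tau\ge H:=\frac{T\sqrt{rR/\Lambda}}{\log(e/R)}.$$
Since the classes are nested, we may take $\tau=\max\{1,H\}$. Define
$$\rho=e^{-1/\tau},\quad h=\lceil\tau\rceil,\quad m=\Big\lceil\frac{\log(e/R)}{10}\Big\rceil,\quad L=mh,\quad \varepsilon=10^{-3}\sqrt R,\quad \gamma=m\varepsilon .$$
Note that $m\le\log(e/R)$. If $H\ge1$, then $L\le2mH\le2T/\sqrt{C_0}$. If $H<1$, then $L=m\le\log(eT)$. So $2L\le T$ when $C_0$ is large. Using $h\le2\tau$, we also have
$$L\ge\frac T{10}\sqrt{\frac{rR}\Lambda},\qquad \gamma\rho^{-2L}\le\varepsilon e^{5m}\le10^{-3}e^{5.5}<\frac14.\tag{5}$$

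Divide time into $n=\lfloor T/(2L)\rfloor\ge T/(4L)$ blocks. Each has $L$ *loading* periods followed by $m$ *slots* of length $h$. Leftover periods have outcome zero and send the state to $0$. Let $X_b$ indicate that all loading actions in block $b$ equal $1$, and let $N=\sum_bX_b$.

**Step 2: Define the prior without carryover.** Independently for each block $b$, draw the following.

- A fair sign $U_b$. Loading periods have outcome $U_b$ under action $0$ and outcome zero under action $1$.
- A baseline $\xi_b\in[-\frac12,\frac12]$ with density $p(\xi)=2\cos^2(\pi\xi)$.
- For each slot $i$, a sign $\sigma_{bi}$ with mean $\xi_b$ and a duration $D_{bi}\in\{1,\dots,h\}$ with $P(D_{bi}\ge j)=\rho^{j-1}$. These are independent given $\xi_b$. Under either action, the $j$th period of the slot has outcome $\sigma_{bi}\mathbb I\{j\le D_{bi}\}$.

Each draw is a deterministic table of outcomes, and hence an environment in $\mathcal M(0)$. Its effect is $\theta_0=-(L/T)\sum_bU_b$. Let $P_0$ be the joint law of $U$, the private randomness and the data.

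Given the data and private randomness, the signs $U_b$ with $X_b=1$ remain independent and fair. Thus
$$r\ge\mathbb E_0(\hat\theta-\theta_0)^2\ge(L/T)^2\,\mathbb E_0N .$$
By (5),
$$\mathbb E_0N\le100\Lambda/R.\tag{6}$$

**Step 3: Define the prior with carryover.** Make the same draws. In each block, also choose a *special slot* $i_b$ uniformly. The states are $\{-1,0,1\}$. The outcome in the special slot is $Y_t=S_t$, and all other outcomes are as before.

In each period, first form a tentative next state $s$. With probability $1-\rho$ it is zero. With probability $\rho$ it equals:

- $A_t$, in the first loading period of a block;
- $A_tS_t$, in the other loading periods;
- $S_t$, during slots.

Set $S_{t+1}=s$, unless $t+1$ starts the special slot. In that case, draw $S_{t+1}\in\{-1,1\}$ with mean
$$\xi_b+\gamma\rho^{-L-(i_b-1)h}\,s .$$
This is a valid mean by (5). Every transition ignores the current state with probability at least $1-\rho$, so the environment is in $\mathcal M(\tau)$.

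On entry to the special slot, the tentative state equals $1$ with probability $X_b\rho^{L+(i_b-1)h}$, and equals $0$ otherwise. The special slot therefore shows a sign with mean $\xi_b+\gamma X_b$. It does so for an independent duration with the same law as the other durations. The effect is $\theta_0+\delta$, where
$$\delta=\frac{n\gamma}T\sum_{j=0}^{h-1}\rho^j\ge\frac{\gamma h}{4eL}\ge\frac\varepsilon{11}.\tag{7}$$
Let $P_1$ be the resulting joint law of $U$, the private randomness and the data.

**Step 4: Bound the information in a block.** The state is overwritten at the start of each block, and actions during slots have no effect. Conditional on the past and the loading actions, $P_0$ and $P_1$ can therefore differ only in the law of the block's $m$ signs, and only if $X_b=1$.

Write $Q_\xi(\sigma)=\prod_{i=1}^m(1+\xi\sigma_i)/2$. Under $P_0$ the signs have law $\bar Q_0=\int pQ_\xi\,d\xi$. The product is affine in each coordinate's mean. Raising one uniformly chosen mean by $\gamma$ thus turns $Q_\xi$ into exactly $Q_\xi+\varepsilon\,\partial_\xi Q_\xi$. Since $p$ vanishes at $\pm\frac12$, integration by parts shows that the law under $P_1$, when $X_b=1$, is
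$$\bar Q_1=\bar Q_0-\varepsilon\int p'Q_\xi\,d\xi .$$
By Cauchy–Schwarz,
$$\chi^2(\bar Q_1\|\bar Q_0)=\varepsilon^2\sum_\sigma\frac{\big(\int p'Q_\xi(\sigma)\,d\xi\big)^2}{\int pQ_\xi(\sigma)\,d\xi}\le\varepsilon^2\int\frac{(p')^2}p=4\pi^2\varepsilon^2\le40\varepsilon^2 .$$
Raising one mean multiplies each probability by at least $1-2\gamma\ge\frac12$. Hence $\bar Q_1\ge\bar Q_0/2$, and $\chi^2(\bar Q_0\|\bar Q_1)\le80\varepsilon^2$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_1)\le80\varepsilon^2\,\mathbb E_0N,\qquad \mathrm{KL}(P_1\|P_0)\le40\varepsilon^2\,\mathbb E_1N.\tag{8}$$

**Step 5: Reduce estimation to testing.** Suppose $\mathrm{Risk}(\tau)\le\delta^2/16$, and let $G=\{|\hat\theta-\theta_0|\ge\delta/2\}$. By Markov's inequality,
$$P_1(G)\ge\tfrac34,\qquad P_0(G)\le4r/\delta^2 .$$
By (7), $\delta^2\gtrsim R$. Hence $P_0(G)\le\frac14$ when $C_0$ is large.

In case 2, Pinsker's inequality gives $\mathrm{KL}(P_0\|P_1)\ge\frac12$. But (6) and (8) bound this divergence by $0.008$, a contradiction.

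In case 1, the actions have the same law under both priors, so $\mathbb E_1N=\mathbb E_0N$. Then (6) and (8) imply
$$\frac34\log\frac{\delta^2}{4r}-\log2\le\mathrm{KL}(P_1\|P_0)\le0.004\log\frac{eR}r .$$
Since $\delta^2\gtrsim R\ge C_0r$, this is also impossible for large $C_0$. In both cases, $\mathrm{Risk}(\tau)>\delta^2/16\ge c_0R$.

**Step 6: Allow observed states.** Represent the environments without carryover on the same three states, starting at $0$ and always moving to $0$. Under every prior above, relabel the states in each period by an independent uniform permutation. This preserves the mixing class and the effect. The observed labels are independent, uniform, and independent of the unrelabeled environment and its noise. They only supply additional private randomness, so all the bounds remain valid. $\square$

## EC.3. Proofs of the Corollaries

**Proof of Corollary 1.** Let $a=\tau/T$ and $R_*=a\log(e/a)$, so that $a\le R_*\le1$. Then
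$$H_{R_*}(R_*)=\frac{TR_*}{\log(e/R_*)}\ge\tau ,$$
and Theorem 1 gives the upper bound.

For the lower bound, take $R=R_*/2$ and $r=R/C_0$. If $\mathrm{Risk}(0)>r$, we are done. Otherwise, note that $R\le\sqrt a$, because $\sqrt a\log(e/a)\le2$. Thus $\log(e/R)\ge\frac12\log(e/a)$, and
$$H_r^+(R)\le\frac{TR}{\log(e/R)}\le\tau .$$
Case 2 of Theorem 2 applies. $\square$

**Proof of Corollary 2.** Put $r=\min\{1,\mathrm{Risk}_{\mathcal E}(0)\}\ge1/T$. Given $\tau$, let $R$ be the smallest number in $[r,1]$ with $\tau\le H_r(R)$, or let $R=1$ if there is none. Theorem 1 and clipping give $\mathrm{Risk}_{\mathcal E_r}(\tau)\lesssim R$.

If $R<C_0r$, then $\mathrm{Risk}_{\mathcal E}(\tau)\ge r>R/C_0$. Otherwise $R>r$, and continuity gives $\tau\ge H_r(R)>0$. So $\tau\ge1$, and case 1 of Theorem 2 yields $\mathrm{Risk}_{\mathcal E}(\tau)\ge c_0R$. $\square$

**Proof of Corollary 3.** Write $\ell=\log(eT)$. By Corollary 1, $\mathrm{Risk}^*(\tau)\asymp\tau\ell/T$ for $1\le\tau\le\sqrt T$.

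For the upper bound, let $B=\sqrt{\bar\tau\log(e\bar\tau)}$ and use $\mathcal E_r$ with $r=\min\{1,B\ell/T\}$. Fix $\tau\le\bar\tau$ and put $R=B\tau\ell/T$. If $R>1$, clipping suffices. Otherwise $R=\tau r$, and
$$H_r(R)\ge B\sqrt{\tau/\log(e\tau)}\ge\tau .$$
Theorem 1 gives $\mathrm{Risk}(\tau)\lesssim B\tau\ell/T$.

For the lower bound, suppose some $B$ satisfies $\mathrm{Risk}(\tau)\le B\tau\ell/T$ at $\tau=1$ and $\tau=\bar\tau$. Put $r=B\ell/T$ and $R=C'\bar\tau r$, where $C'=\max\{C_0,2/c_0\}$. If $R>T^{-1/8}$, then
$$B\gtrsim T^{3/8}/\ell\gtrsim\sqrt{\bar\tau\log(e\bar\tau)} .$$
Otherwise $\log(e/R)\ge\ell/8$. Since $\mathrm{Risk}(0)\le r$ and $\mathrm{Risk}(\bar\tau)<c_0R$, Theorem 2 forces
$$\bar\tau<H_r^+(R)\le8B\sqrt{C'\bar\tau},$$
so $B\gtrsim\sqrt{\bar\tau}$. For a pre-randomized design it also forces
$$\bar\tau<H_r(R)\le8B\sqrt{C'\bar\tau/\log(e\bar\tau)},$$
so $B\gtrsim\sqrt{\bar\tau\log(e\bar\tau)}$. $\square$

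## EC.4. Standard inequalities

**Freedman's inequality** (Freedman 1975). Suppose martingale differences satisfy $|d_i|\le b$, and their conditional variances sum to at most $v$ almost surely. Then for $z>0$,
$$P\Big(\Big|\sum_id_i\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2v+2bz/3}\Big).$$

**Doob's inequality.** A square-integrable martingale $(V_i)_{i\le n}$ satisfies $\mathbb E\max_iV_i^2\le4\,\mathbb EV_n^2$.

**Relative entropy.** For probability laws $P,Q$, we have $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$. For any event $G$, Pinsker's inequality and data processing give, respectively,
$$\mathrm{KL}(P\|Q)\ge2\{P(G)-Q(G)\}^2,\qquad \mathrm{KL}(P\|Q)\ge P(G)\log\frac1{Q(G)}-\log2 .$$
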